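# HOW MANY TERMS CAN AN IDENTIFIABLE REAL BM REPRESENTATION HAVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter counting limits the number of terms in a locally identifiable Bhattacharya–Mesner (BM) representation with nonzero factor entries. This ceiling is known to hold at every complex representation and at generic real ones. We show that singular real representations can exceed it by a constant factor. For $m\times m\times n$ tensors with $m\ge3$ and $n\ge2(m-1)^3$, the largest real locally identifiable term count is exactly $m-1$, while the ceiling is at most $m/2$. For $N\times N\times N$ tensors with $N\ge14$, we construct positive locally identifiable representations with $\lfloor N/2\rfloor-1$ terms, against a ceiling of $N/3+O(1)$. The optimal cubic count remains open. For global identifiability, the ceiling holds in both shapes up to an additive constant. In the cubic case, this comes from a construction showing that the maximal BM rank over $\mathbb R$ and $\mathbb C$ lies between $N/3$ and $N/3+19$. Together, the constructions give open sets of exactly representable tensors on which overparameterized alternating least squares has an attracting spurious minimum.

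## 1 INTRODUCTION

A model with more free parameters than observations is expected to have a continuum of exact fits. For polynomial models over $\mathbb C$, this holds near every solution. Over $\mathbb R$, a single equation such as $x^2+y^2=0$ can determine several unknowns. Whether a tensor model can behave this way, and on what scale, depends on its contraction.

The BM decomposition writes an $m\times p\times n$ tensor as

$$X_{ijk}=\sum_{t=1}^r A_{itk}B_{ijt}C_{tjk}. \tag{1}$$

It comes from ternary algebra (Mesner & Bhattacharya, 1990) and is used for video data (Tian et al., 2025). Anonymous (2026) determines its scaling symmetries and derives a ceiling $r^\star$ on the number of locally identifiable terms. Over $\mathbb R$, that result assumes that the Jacobian has locally constant rank. The same paper notes that singular real fibers may be isolated, and does not determine whether this happens above the ceiling.

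We show that it does, even when the parameters outnumber the observations by a constant factor. For elongated tensors, we find the exact real threshold, which is asymptotically twice the ceiling. For cubic tensors, we exceed the ceiling by a factor tending to $3/2$ using positive factors. We then show that every cubic tensor has a representation with $N/3+O(1)$ terms, which rules out a comparable gain for global identifiability. The difference between the local and global thresholds produces spurious minima of the reconstruction loss.

All tensors are fully observed, and identifiability refers to factors with nonzero entries. The locally identifiable representations above the ceiling form a set of measure zero, so they are consistent with the generic bound.

## 2 BM REPRESENTATIONS AND THE PARAMETER-COUNT CEILING

A *term* is a tensor $T_{ijk}=A_{ik}B_{ij}C_{jk}$ over $\mathbb F\in\{\mathbb R,\mathbb C\}$. The *BM rank* of $X$ is the least number of terms with sum $X$, with zero entries allowed. Let $\mathcal T$ be the manifold of entrywise-nonzero terms. We write $\odot$ for the entrywise product and apply $\exp$ entrywise.

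Two nonzero factor triples differ by a scaling gauge exactly when they have the same ordered terms (Anonymous, 2026, Theorem 2). We can therefore regard a representation as a point of $\mathcal T^r$ and study the map

$$F:\mathcal T^r\to\mathbb F^{m\times p\times n},\qquad F(T_1,\dots,T_r)=T_1+\dots+T_r .$$

Its domain has dimension $d=r\big(pn+(m-1)(p+n-1)\big)$.

Let $\mathcal L$ be the space of real arrays of the form $\alpha_{ik}+\beta_{ij}+\gamma_{jk}$. The map $f\mapsto T\odot\exp f$, for $f\in\mathcal L$, is a chart around each real $T\in\mathcal T$. A representation is *positive* if all its terms are entrywise positive. Its factors can then be chosen positive.

**Definition 1.** *A representation $z\in\mathcal T^r$ is* locally identifiable *if it is isolated in the fiber $F^{-1}(F(z))$. It is* globally identifiable *if this fiber consists of the permutations of $z$. Let $\rho(m,p,n)$ be the largest $r$ for which a real locally identifiable representation exists.*

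The ceiling $r^\star(m,p,n)$ is the largest $r$ with $d\le mpn$. For $m,N\ge2$,

$$r^\star(m,m,n)\le\lfloor m/2\rfloor,\qquad r^\star(N,N,N)\le\lfloor (N+1)/3\rfloor. \tag{2}$$

Indeed, the first is less than $m^2/(2m-1)\le(m+1)/2$, and the second is less than $N^2/(3N-3)\le(N+2)/3$. Table 1 compares these bounds with our results.

Table 1: Term counts for real representations.

| Shape | Ceiling $r^\star$ | Largest locally identifiable $r$ | None globally identifiable |
|---|---|---|---|
| $m\times m\times n$, $m\ge3$, $n\ge2(m-1)^3$ | $\le\lfloor m/2\rfloor$ | $m-1$ | $r\ge\lfloor m/2\rfloor+2$ |
| $N\times N\times N$, $N\ge14$ | $\le\lfloor(N+1)/3\rfloor$ | between $\lfloor N/2\rfloor-1$ and $N-1$ | $r\ge3\lceil N/9\rceil+16$ |

## 3 STRESS CERTIFICATES AND LOSS GEOMETRY

Above the ceiling, $DF$ always has a kernel, so a full-column-rank test cannot certify identifiability. We use a second-order certificate borrowed from prestress stability in rigidity theory (Connelly & Whiteley, 1996). Throughout this section $\mathbb F=\mathbb R$.

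**Definition 2.** *Let $F$ be a smooth map from a manifold to a Euclidean space. A vector $\omega$ is a* stress *at $z$ if $z$ is a critical point of $\langle\omega,F\rangle$ and the Hessian of this function is positive definite on $\ker DF(z)$. A point admitting a stress is* stressed.

Being stressed is invariant under changes of coordinates and under invertible linear maps of the output. Put $\ell_X=\frac12\|F-X\|^2$, and call a local minimum *nondegenerate* if its Hessian is positive definite. The following standard facts are proved in Appendix A.

**Lemma 3.** *If $z$ is a nondegenerate local minimum of $\ell_X$, then $F(z)-X$ is a stress at $z$. Conversely, if $\omega$ is a stress at $z$, then $z$ is a nondegenerate local minimum of $\ell_X$ for $X=F(z)-\tau\omega$ and all small $\tau>0$. In local coordinates near a stressed point, there is a constant $C$ such that*

$$\|w-z\|\le C\,\|F(w)-F(z)\|^{1/2}. \tag{3}$$

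*In particular, a stressed point is isolated in its fiber.*

Above the ceiling, the exponent in (3) is optimal, as one sees by moving along a kernel vector. Linearity of (1) in each factor gives an upper bound that needs no regularity assumption.

**Proposition 4.** *Suppose $r\ge\min(m,p,n)\ge2$. Then no representation in $\mathcal T^r$ is locally identifiable. Moreover, for every $X$, each local minimum of $\ell_X$ on $\mathcal T^r$ has zero loss.*

*Proof.* Let $m$ be the smallest dimension. The fiber $(\cdot,j,k)$ of the represented tensor equals $M_{jk}C_{\cdot jk}$, where $M_{jk}=(A_{itk}B_{ijt})_{i,t}$ is an $m\times r$ matrix.

If some $M_{jk}$ has a kernel vector $\delta\ne0$, moving $C_{\cdot jk}$ along $\delta$ changes the terms and preserves their sum. Otherwise $r=m$ and every $M_{jk}$ is invertible. Then $DF$ is surjective, and the local fiber of $F$ has dimension $m(m-1)(p+n-1)>0$. This proves the first claim.

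Now let $\omega$ be the residual at a local minimum. If $M_{jk}$ has rank $m$, stationarity in $C$ gives $\omega_{\cdot jk}=0$. Otherwise $M_{jk}$ has a kernel vector $\delta\neq0$. A small move along $\delta$ gives another local minimum with the same residual. At both points, stationarity in $B_{ijt}$ reads $\sum_{k'}\omega_{ijk'}A_{itk'}C_{tjk'}=0$. Subtracting gives $\omega_{ijk}A_{itk}\delta_t=0$ for all $i,t$, so again $\omega_{\cdot jk}=0$. □

## 4 LOCAL IDENTIFIABILITY ABOVE THE CEILING

### 4.1 THE EXACT THRESHOLD FOR ELONGATED TENSORS

**Theorem 5.** *Let $3\le m\le p$ and $n\ge2(m-1)^3$. There is a stressed real representation of shape $m\times p\times n$ with $m-1$ terms. Consequently,*

$$\rho(m,p,n)=m-1 .$$

*Proof sketch.* Split an $m\times m$ slice into its $m$ cyclic diagonals, and support the template $B_{\cdot\cdot t}$ on two consecutive diagonals. With these templates fixed, a single slice has an explicit family of stressed points. Each stress also defines a linear functional on template variations. A character calculation shows that the origin is interior to the convex hull of these functionals. At most $2(m-1)^3$ slices then suffice to determine the templates to first order and to balance the stresses with positive weights. Both properties persist when the zero template entries are perturbed. Appendix B contains the full proof. □

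For $p=m$, the ratio of parameters to observations in Theorem 5 tends to $2$. The smallest case gives a locally identifiable two-term representation of shape $3\times3\times16$, where $r^\star=1$.

### 4.2 POSITIVE CUBIC EXAMPLES

The preceding construction uses many slices and factors of both signs. A different arrangement avoids both requirements.

**Theorem 6.** *Let $r=4$ or $r\ge6$. There is a stressed positive $r$-term representation of shape $(2r+2)\times(2r+2)\times2r$. For $N=10$ and every $N\ge14$, there is a stressed positive representation of shape $N\times N\times N$ with $\lfloor N/2\rfloor-1$ terms, and*

$$r^\star(N,N,N)<\lfloor N/2\rfloor-1\le\rho(N,N,N)\le N-1 .$$

*Proof sketch.* Divide each slice into four square panels, and scale the terms by powers of a small parameter $\epsilon$. In the limit, half of the panels determine the templates. In each of the other panels, every term is visible alone on its own perfect matching, and all terms share the diagonal. The product of each term's diagonal entries is then known, so the arithmetic–geometric mean inequality supplies a stress for their sum. An explicit flat family remains at $\epsilon=0$. The first-order correction to the loss is strictly convex on this family and has a minimum. Appendix C contains the full proof. □

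These cubic examples have $(3/2+o(1))N^3$ parameters after removal of the gauge. The Jacobian kernel therefore has dimension at least $(1/2-o(1))N^3$, although the real fiber is locally a single point.

## 5 EVERY CUBIC TENSOR HAS BM RANK AT MOST N/3 + 19

To bound global identifiability, we need alternative representations of every tensor, including singular values of $F$. A statement about generic tensors would not suffice.

**Theorem 7.** *Let $X$ be an entrywise-nonzero real or complex tensor. Suppose that either*

*(a) $X$ has shape $N\times N\times N$ and $r\ge3\lceil N/9\rceil+15$, or*

*(b) $X$ has shape $m\times m\times n$ with $m\ge2$, and $r\ge\lfloor m/2\rfloor+1$.*

*Then $X=F(z)$ for some $z\in\mathcal T^r$ at which $DF$ is surjective. If $X$ is positive, $z$ can be chosen positive.*

*Proof sketch.* A template supported on a forest can fit arbitrary nonzero values on that forest in every slice. This gives (b). For (a), regard a term as a weighting of the edges of a complete tripartite graph, whose triangles are the tensor entries. Give each term nine special vertices in each mode, called hubs. The weights at the hubs can be chosen so that each edge away from them controls one tensor entry, with arbitrarily small interference. About $N/3$ such terms cover all but $O(N^2)$ entries, and fifteen forest terms cover the rest. Appendix D contains the full proof. □

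**Corollary 8.** *Over $\mathbb R$ and $\mathbb C$, the maximal BM rank in shape $N\times N\times N$ is greater than $N/3$ and at most $3\lceil N/9\rceil+16<N/3+19$.*

*No representation is globally identifiable when $r\ge3\lceil N/9\rceil+16$ in this shape, or when $r\ge\lfloor m/2\rfloor+2$ in shape $m\times m\times n$ with $m\ge2$. In these ranges, every positive representation has infinitely many inequivalent positive alternatives.*

*Proof.* Tensors of BM rank at most $r$ lie in the Zariski closure of $F(\mathcal T^r)$. In the cubic case, this has dimension at most $d<3rN^2$, which gives the lower bound.

Given any $X$, subtract a nonzero constant tensor so that the difference has no zero entries. The constant tensor is one term, and Theorem 7 applies to the difference with $r-1$ terms. Since $r-1>r^\star$, surjectivity gives a local fiber of positive dimension. For positive $X$, apply Theorem 7 directly with $r$ terms. □

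## 6 SPURIOUS MINIMA IN THE OVERPARAMETERIZED RANGE

Alternating least squares (ALS) minimizes the loss exactly over $A$, $B$ and $C$ in turn. The singular representations of Section 4 affect this algorithm for an open set of input tensors.

**Corollary 9.** *Consider either*

*(a) shape $N\times N\times N$ with $3\lceil N/9\rceil+15\le r\le\lfloor N/2\rfloor-1$, or*

*(b) shape $m\times m\times n$ with $m\ge3$, $n\ge2(m-1)^3$ and $\lfloor m/2\rfloor+1\le r\le m-1$.*

*For a nonempty open set of real tensors $X$, the loss $\ell_X$ on $\mathcal T^r$ has both a zero and a nondegenerate local minimum with positive loss. Modulo gauge, ALS converges to the latter from every sufficiently close initialization. In (a), the tensors and both representations can be taken positive.*

Appendix E gives the proof. The upper endpoint in (b) is sharp, since Proposition 4 excludes spurious local minima on $\mathcal T^r$ for $r\ge m$.

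## 7 RELATED WORK

**BM identifiability and rank.** The closest work is Anonymous (2026), which supplies the gauge characterization and the ceiling. Theorems 5 and 6 show that the real constant-rank hypothesis in its Proposition 4 cannot be removed, even at the cost of an additive constant. Gnang & Filmus (2020) bound BM rank by the smallest dimension. Tian et al. (2025) bound it by the ranks of unfoldings and slices. These worst-case bounds equal $N$ for cubic tensors, and Corollary 8 gives the optimal leading coefficient $1/3$.

**Maximal tensor ranks.** Blekherman & Teitler (2015) bound maximal rank by twice the generic rank, which cannot give a coefficient below $2/3$ here. Buczyński & Michałek (2026) prove that the maximal canonical polyadic (CP) rank is $N^2/3+O(N^{3/2})$, using a decomposition of zero with surjective differential. Our hub terms use the same scaling principle with a configuration specific to the BM product. The positive case of Theorem 7 contrasts with CP, where typical nonnegative ranks extend to $N^2$ (Qi et al., 2016).

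**Real uniqueness and optimization.** Angelini et al. (2018) study tensors that are identifiable over $\mathbb R$ but not over $\mathbb C$. Our examples concern local uniqueness inside complex fibers of positive dimension. The stress criterion follows Connelly & Whiteley (1996), and assigning entries to dominant terms is in the spirit of Draisma (2008). Wang et al. (2020) construct spurious local minima for overparameterized symmetric CP decomposition.

## 8 DISCUSSION AND CONCLUSION

In the two shapes studied, parameter counting bounds real global identifiability up to an additive constant. It underestimates the real local threshold by a constant factor. For sufficiently elongated tensors, that threshold is one less than the smallest dimension, and it is also the last term count at which spurious minima with nonzero factors occur.

We have not determined $\rho(N,N,N)$: our bounds differ by a factor of about two. We also do not know whether positive factors can attain $m-1$ in shape $m\times m\times n$. The number of slices in Theorem 5 and the additive constant in Corollary 8 are not claimed to be optimal.

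## REPRODUCIBILITY STATEMENT

Appendices A–E complete all proofs. No argument relies on numerical computation. The examples hold for sufficiently small perturbation parameters, for which we give no explicit bounds.

## A STRESS CERTIFICATES AND THEIR PERTURBATIONS

*Proof of Lemma 3.* Work in local coordinates. Let $J=DF(z)$, and let $H_\omega$ be the Hessian of $\langle\omega,F\rangle$ at $z$. The loss $\ell_X$ has gradient $J^\top(F(z)-X)$ and Hessian $J^\top J+H_{F(z)-X}$. Restricting the Hessian to $\ker J$ proves the first assertion.

If $\omega$ is a stress, $H_\omega$ is positive on an open neighborhood of $\ker J$ in the unit sphere. On the rest of the sphere, $\|Jh\|$ is bounded away from zero. Hence $J^\top J+\tau H_\omega\succ0$ for small $\tau>0$. For $X=F(z)-\tau\omega$ and $w$ near $z$, there are then constants $c_1,c_2>0$ with

$$c_1\|w-z\|^2\le\ell_X(w)-\ell_X(z)\le c_2\|F(w)-F(z)\|.$$

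This proves (3). □

**Lemma 10.** *(a) Let $F_\xi(z)$ be smooth in $(\xi,z)$, and let $\omega$ be a stress for $F_{\xi^0}$ at $z$. For $\xi$ near $\xi^0$, the map $F_\xi$ has a stress $\omega_\xi$ at a point $z_\xi$, with $(z_\xi,\omega_\xi)\to(z,\omega)$ as $\xi\to\xi^0$.*

*(b) A stressed BM representation remains stressed after deleting terms or duplicating a slice in any mode.*

*Proof.* (a) Fix $X=F_{\xi^0}(z)-\tau\omega$ as in Lemma 3. By the implicit function theorem, the nondegenerate minimum $z$ continues to a nondegenerate minimum $z_\xi$ of $\frac12\|F_\xi-X\|^2$. Take $\omega_\xi=(F_\xi(z_\xi)-X)/\tau$.

(b) Deleting terms restricts the gradient and Hessian to the variations of the remaining terms. After duplicating a slice, give each copy half of its original stress. The new function $\langle\omega,F\rangle$ is the average of two copies of the old one, obtained by omitting either duplicate. Its gradient therefore vanishes. A nonzero kernel vector restricts to kernel vectors for both copies, and at least one restriction is nonzero. The Hessian is thus positive on it. □

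The next lemma handles a limit map with flat directions.

**Lemma 11.** *Let $F_\epsilon(z)=F_0(z)+\epsilon F_1(z)+O(\epsilon^2)$ be smooth in $(\epsilon,z)$. Fix $\omega$ and put $\psi_i=\langle\omega,F_i\rangle$. Suppose a submanifold $\mathcal M$ and a point $z_0\in\mathcal M$ satisfy:*

1. *$F_0$ is constant on $\mathcal M$, and every point of $\mathcal M$ is critical for $\psi_0$.*
2. *$D^2\psi_0(z_0)[h,h]>0$ for every $h\in\ker DF_0(z_0)$ outside $T_{z_0}\mathcal M$.*
3. *The restriction of $\psi_1$ to $\mathcal M$ has a nondegenerate local minimum at $z_0$.*

*Then $F_\epsilon$ has a stressed point for all small $\epsilon>0$.*

*Proof.* Choose coordinates $(u,v)$ centered at $z_0$ with $\mathcal M=\{u=0\}$, and set

$$\ell(\epsilon,u,v)=\tfrac12\|F_\epsilon(u,v)-F_0(z_0)+\tau\omega\|^2 .$$

Condition 1 gives $\partial_u\ell(0,0,v)=0$. By condition 2 and Lemma 3 applied to $F_0(\cdot,0)$, we can fix $\tau>0$ so that $\partial_u^2\ell(0,0,0)\succ0$. The equation $\partial_u\ell=0$ then has a smooth local solution $u(\epsilon,v)$, with $u(0,v)=0$.

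Let $\bar\ell(\epsilon,v)=\ell(\epsilon,u(\epsilon,v),v)$. The value $\bar\ell(0,v)$ is a constant $\ell_0$, and $\partial_\epsilon\bar\ell(0,v)=\tau\psi_1(0,v)$. Thus $(\bar\ell-\ell_0)/\epsilon$ extends smoothly to $\epsilon=0$, where it equals $\tau\psi_1(0,\cdot)$. By condition 3, $\bar\ell(\epsilon,\cdot)$ has a nondegenerate local minimum near $0$ for small $\epsilon>0$.

Its Hessian is the Schur complement of $\partial_u^2\ell$ in the Hessian of $\ell(\epsilon,\cdot,\cdot)$. The corresponding critical point of $\ell(\epsilon,\cdot,\cdot)$ is therefore a nondegenerate minimum, and Lemma 3 applies. □

## B THE CONSTRUCTION FOR ELONGATED TENSORS

We prove Theorem 5. By Proposition 4 and Lemma 10(b), it suffices to construct a stressed representation with $r=m-1$ terms in shape $m\times m\times n_0$, for some $n_0\le2r^3$.

### B.1 COORDINATES

Index rows and columns by $\mathbb Z_m$, and view matrix positions as edges of $K_{m,m}$. Put

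$$P_s=\{(i,i+s):i\in\mathbb Z_m\}\quad(0\le s\le r),\qquad Z_t=P_{t-1}\cup P_t\quad(1\le t\le r).$$

Each $Z_t$ is a Hamilton cycle. Remove one edge $e_t$ to obtain a spanning path, and let $B_t^0=\mathbf 1_{P_t}-\mathbf 1_{P_{t-1}}$.

Row and column scalings can prescribe arbitrary nonzero values on a spanning tree. Hence the slices of any $T_t\in\mathcal T$ can be written uniquely as $B_t\odot R_t^k$, where $B_t$ agrees with $B_t^0$ on $Z_t\setminus\{e_t\}$ and each $R^k_t$ is an entrywise-nonzero rank-one matrix.

Each $B_t$ has $m^2-(2m-1)=r^2$ free entries. Collect them in $\xi\in\mathbb R^{r^3}$, and let $\xi^0$ correspond to the templates $B^0_t$. Slice $k$ of $F$ is $G(\xi,R^k)$, where

$$G(\xi,R)=\sum_{t=1}^r B_t\odot R_t .$$

The map $G$ is smooth for all $\xi$. The resulting terms lie in $\mathcal T$ when $\xi$ has no zero coordinate.

### B.2 STRESSED SLICES

Let $\Omega$ be the group of $m\times m$ sign matrices whose entries have product $1$ on every $P_s$. Any $\omega\in\Omega$ has product $1$ around $Z_t$. There is therefore a unique rank-one sign matrix $\sigma_t(\omega)$ agreeing with $\omega$ on $Z_t$. It depends multiplicatively on $\omega$, and only on the entries in $Z_t$.

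Call $\lambda\in(\mathbb R\setminus\{0\})^r$ *admissible* if $1/\lambda_1>\dots>1/\lambda_r$. For such $\lambda$, we claim that $\omega$ is a stress for $G(\xi^0,\cdot)$ at the point $R_t=\lambda_t\sigma_t(\omega)$.

Use the chart $R_t\odot\exp g_t$, where $g_t(i,j)=\alpha_{ti}+\gamma_{tj}$. In this chart,

$$\omega\odot G=\sum_t\lambda_t(\mathbf 1_{P_t}-\mathbf 1_{P_{t-1}})\odot\exp g_t .$$

The sum of $g_t$ over a perfect matching does not depend on the matching. Thus $g=0$ is critical for $\langle\omega,G\rangle$.

A kernel vector satisfies $g_1=0$ on $P_0$, $g_r=0$ on $P_r$, and $\lambda_tg_t=\lambda_{t+1}g_{t+1}$ on $P_t$ for $1\le t<r$. Write $u_t\in\mathbb R^{P_t}$ for this common value. The Hessian on the kernel is

$$\sum_{t=1}^r\lambda_t\Big(\sum_{P_t}g_t^2-\sum_{P_{t-1}}g_t^2\Big)=\sum_{t=1}^{r-1}\Big(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\Big)\|u_t\|^2 .$$

This is nonnegative, and it vanishes only if each $g_t$ vanishes on $Z_t$. Since $Z_t$ is connected and spanning, that forces $g=0$. The claim follows.

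### B.3 BALANCING THE TEMPLATE DERIVATIVES

Let $v(\lambda,\omega)\in\mathbb R^{r^3}$ be the gradient of $\langle\omega,G\rangle$ with respect to $\xi$ at this point. Its coordinate at the free position $e$ of $B_t$ is

$$v(\lambda,\omega)_{t,e}=\lambda_t\chi_{t,e}(\omega),\qquad \chi_{t,e}(\omega)=\omega_e\,\sigma_t(\omega)_e .$$

Each $\chi_{t,e}$ is a character of $\Omega$, and $\chi_{t,e_t}=1$.

For fixed $t$, these characters are distinct. To see this, take a free position $e\in P_s$ outside $Z_t$ and any other free position $e'$. Since $m\ge3$, there is $e''\in P_s\setminus\{e,e'\}$. The sign matrix that is negative exactly at $e$ and $e''$ belongs to $\Omega$. It gives $\chi_{t,e}=-1$ and $\chi_{t,e'}=1$.

Let $\Lambda$ consist of the $2r$ vectors given, for $1\le s\le r$, by

$$\lambda_s=\pm r,\qquad\lambda_t=\frac1{s-t}\quad(t\ne s).$$

They are admissible because $r\ge2$. For every nonzero $a\in\mathbb R^r$, some $\lambda\in\Lambda$ has $\langle a,\lambda\rangle<0$. Indeed, choose $s$ maximizing $|a_s|$ and give $\lambda_s$ the sign opposite to $a_s$.

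Suppose that $\langle h,v(\lambda,\omega)\rangle\ge0$ for all $(\lambda,\omega)\in\Lambda\times\Omega$. Averaging over $\Omega$ gives $\sum_t\lambda_th_{t,e_t}\ge0$ for all $\lambda\in\Lambda$, so every $h_{t,e_t}$ vanishes. The averages are then zero, which forces all the inequalities to be equalities. As $\Lambda$ spans $\mathbb R^r$, we obtain $\sum_eh_{t,e}\chi_{t,e}=0$ for each $t$. Distinct characters are linearly independent, so $h=0$.

It follows that the origin is interior to the convex hull of the vectors $v(\lambda,\omega)$.

### B.4 ASSEMBLING THE SLICES

Steinitz (1916) proved that an interior point of the convex hull of a set in $\mathbb R^D$ is interior to the convex hull of at most $2D$ of its points. Choose $n_0\le2r^3$ pairs $(\lambda,\omega)$ accordingly.

Take $\xi$ close to $\xi^0$ with no zero coordinate. By Lemma 10(a), the chosen slices continue to points $R^k$ with stresses $\omega^k$ for $G(\xi,\cdot)$. Let $v^k$ be the gradient of $\langle\omega^k,G(\cdot,R^k)\rangle$ at $\xi$. For $\xi$ close enough to $\xi^0$, the origin remains interior to the convex hull of the $v^k$. These vectors therefore span $\mathbb R^{r^3}$, and $\sum_k\mu_kv^k=0$ for some numbers $\mu_k>0$.

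We claim that the tensor with slices $\mu_k\omega^k$ is a stress for $F$ at $(\xi,R^1,\dots,R^{n_0})$. The gradient in each $R^k$ vanishes because $\omega^k$ is a stress. The gradient in $\xi$ is $\sum_k\mu_kv^k=0$.

Let $(\dot\xi,\dot R^1,\dots,\dot R^{n_0})$ lie in $\ker DF$. Pairing slice $k$ of its image with $\omega^k$ gives $\langle v^k,\dot\xi\rangle=0$ for every $k$, so $\dot\xi=0$. Each $\dot R^k$ thus lies in the kernel for its own slice. On this vector, the Hessian is the sum of the slice Hessians with weights $\mu_k$. It is positive unless every $\dot R^k$ vanishes. □

## C THE POSITIVE CUBIC CONSTRUCTION

We prove Theorem 6. The cubic assertions follow from the first assertion with $r=\lfloor N/2\rfloor-1$, together with Lemma 10(b), Proposition 4 and (2).

### C.1 PANELS AND TERMS

Put $q=r+1$. For $q\ne4,6$, the arcs of the complete directed graph on $[q]=\{1,\dots,q\}$ can be partitioned into $q-1$ directed Hamilton cycles. For odd $q$, orient each cycle of Walecki's classical decomposition in both directions. For even $q\ge8$, this is the theorem of Tillson (1980).

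Call these cycles $P_1,\dots,P_r\subset[q]^2$, and let $P_0$ be the diagonal. Each $P_s$ is a perfect matching between rows and columns. Each $Z_t=P_0\cup P_t$ is a connected spanning subgraph of $K_{q,q}$.

Index the three modes by

$$i=(a,x),\qquad j=(b,y),\qquad k=(c,l),\qquad a,b,c\in\{0,1\},\quad x,y\in[q],\quad l\in[r].$$

A *panel* $\pi=(a,b,k)$ is the $q\times q$ array of positions $(x,y)$ with these labels. It belongs to the *block* $(a,b)$, and its *opposite* is $\bar\pi=(1-a,1-b,k)$.

The panel is *free* if $a+b\not\equiv c\pmod2$. Otherwise it is *owned* by the term $t\equiv l+a\pmod r$. These definitions have three consequences.

- Each block has $r$ free panels and one panel owned by each term.
- Each slice has two owned panels. They are opposite and have different owners.
- Each term owns panels in four slices, two for each value of $c$.

For a function $\eta$ on panels, let

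$$\Delta\eta(k)=\eta(0,0,k)+\eta(1,1,k)-\eta(0,1,k)-\eta(1,0,k).$$

Viewed as a tensor, $\eta$ lies in $\mathcal L$ exactly when $\Delta\eta$ is constant.

Set $\nu_t(\pi)=1$ if $t$ owns $\pi$, $\nu_t(\pi)=-1$ if $t$ owns $\bar\pi$, and $\nu_t(\pi)=0$ otherwise. Then $\Delta\nu_t=0$. Writing $[\,\cdot\,]$ for the indicator of a condition, define

$$T_t=\epsilon^{[(x,y)\notin Z_t]-\nu_t(\pi)}E_t,\qquad E_t=(x/y)^{tc}\exp f_t,\qquad f_t\in\mathcal L. \tag{4}$$

For fixed $\epsilon>0$, the logarithm of each prefactor in (4) lies in $\mathcal L$. Hence $f=(f_1,\dots,f_r)\in\mathcal L^r$ is a coordinate system on the positive representations.

### C.2 THE LIMIT MAP AND ITS STRESS

Form $\sum_tT_t$. In each panel owned by $t$, multiply the entries in $Z_t$ by $\epsilon$. Call the result $F_\epsilon(f)$. This output scaling is invertible for $\epsilon>0$, so it suffices to find a stressed point of $F_\epsilon$.

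The map $F_\epsilon$ is polynomial in $\epsilon$. Table 2 lists its entries and defines $\omega$. We verify the three conditions of Lemma 11.

Table 2: Entries of $F_\epsilon$ and $\omega$. In an owned panel, $t'$ is the owner of the opposite panel. Term indices range over $[r]$.

| Panel | Position | $F_\epsilon$ | $\omega$ |
|---|---|---|---|
| Free | $P_0$ | $\sum_tE_t$ | $1$ |
| Free | $P_s$ | $E_s+\epsilon\sum_{t\ne s}E_t$ | $-(y/x)^{sc}$ |
| Owned by $t$ | $P_0$ | $E_t+\epsilon\sum_{s\ne t,t'}E_s+O(\epsilon^2)$ | $-r$ |
| Owned by $t$ | $P_t$ | $E_t+O(\epsilon^2)$ | $r(y/x)^{tc}$ |
| Owned by $t$ | $P_{t'}$ | $E_t+O(\epsilon)$ | $0$ |
| Owned by $t$ | $P_s$, $s\ne t,t'$ | $E_t+E_s+O(\epsilon)$ | $0$ |

For a tensor $h$, let $D_{t,\pi}(h)$ be its sum over $P_0$ minus its sum over $P_t$ in panel $\pi$. Define

$$W_t(h)=\sum_{\pi\text{ free}}D_{t,\pi}(h)-r\sum_{\pi\text{ owned by }t}D_{t,\pi}(h).$$

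Table 2 gives $\psi_0(f)=\sum_tW_t(\exp f_t)$.

The functional $W_t$ vanishes on $\mathcal L$. Each $D_{t,\pi}$ annihilates $\alpha_{ik}$ and $\gamma_{jk}$, because $P_0$ and $P_t$ are perfect matchings. Its value on $\beta_{ij}$ depends only on the block, and the coefficients in each block sum to $r-r=0$.

Let $S_t$ be the support of $W_t$. It consists of the positions in $Z_t$ in all panels that are free or owned by $t$. Put

$$\mathcal N_t=\{h\in\mathcal L:h=0\text{ on }S_t\},\qquad\mathcal N=\textstyle\prod_t\mathcal N_t .$$

At every $f\in\mathcal N$, we have $D\psi_0(f)[h]=\sum_tW_t(h_t)=0$.

If $h\in\ker DF_0(f)$, rows two to four of Table 2 show that $h_t$ vanishes on $S_t$, except possibly on the diagonals of free panels. Therefore

$$D^2\psi_0(f)[h,h]=\sum_tW_t(h_t\odot h_t)=\sum_t\sum_{\pi\text{ free}}\sum_{P_0}h_t^2 . \tag{5}$$

This is positive unless $h\in\mathcal N$.

### C.3 THE REMAINING FLAT FAMILY

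Let $\mathcal Y_t$ be the space of panel functions $\eta$ that have constant $\Delta\eta$ and vanish on all panels that are free or owned by $t$.

**Lemma 12.** *The elements of $\mathcal N_t$ are exactly the tensors $\beta(i,j)+\eta(\pi)$, where $\beta$ vanishes on $Z_t$ in each block and $\eta\in\mathcal Y_t$. This expression is unique.*

*Proof.* Such tensors lie in $\mathcal N_t$. The panels owned by $t$ determine $\beta$, which gives uniqueness.

Conversely, let $h=\alpha_{ik}+\beta_{ij}+\gamma_{jk}\in\mathcal N_t$. Let $K_{ab}$ be the set of slices in which block $(a,b)$ is free or owned by $t$. For $k,k'\in K_{ab}$,

$$(\alpha_{ik}-\alpha_{ik'})+(\gamma_{jk}-\gamma_{jk'})=0$$

on $Z_t$ in this block. Since $Z_t$ is connected and spanning, the first difference is independent of $x$ and the second is independent of $y$.

The sets $K_{a0}$ and $K_{a1}$ cover all slices. They intersect, because block $(a,1)$ is free in the slice where $t$ owns block $(a,0)$. Thus $\alpha_{ik}-\alpha_{ik'}$ is independent of $x$ for all $k,k'$. It follows that $\alpha$ is a function of $i$ plus a function of $(a,k)$. Likewise, $\gamma$ is a function of $j$ plus a function of $(b,k)$.

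Absorbing the functions of $i$ and $j$ into $\beta$ gives $h=\beta(i,j)+\eta(\pi)$. Transfer a constant between $\beta$ and $\eta$ in each block so that $\eta$ vanishes on the panels owned by $t$. These panels then show that $\beta=0$ on $Z_t$, and so $\eta=0$ on free panels. Finally, $\eta=h-\beta\in\mathcal L$, so $\Delta\eta$ is constant. □

Write $f_t=\beta_t+\eta_t$ for $f\in\mathcal N$. The entries of $F_0$ in the first four rows of Table 2 are constant on $\mathcal N$. For a number $R>0$ to be chosen below, let $\mathcal M\subset\mathcal N$ be the set on which all entries of $F_0$ in the last two rows equal $R$.

Explicitly, for a panel $\pi=(a,b,(c,l))$ owned by $t$ and a position $(x,y)\in P_s$ with $s\in[r]\setminus\{t\}$, we require

$$(x/y)^{tc}\exp\beta_t(i,j)=R-[s\ne t']\,(x/y)^{sc}\exp\eta_s(\pi). \tag{6}$$

Every unconstrained entry of every $\beta_t$ occurs in exactly one of these equations, with nonzero derivative. Thus $\mathcal M$ is a smooth graph over the open subset of $\prod_t\mathcal Y_t$ on which the right sides are positive. Its tangent space at $f$ is $\mathcal N\cap\ker DF_0(f)$. Together with Section C.2 and (5), this proves conditions 1 and 2 of Lemma 11 at every point of $\mathcal M$.

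### C.4 THE FIRST-ORDER CORRECTION

We compute $\psi_1$ on $\mathcal M$. Only rows two and three of Table 2 contribute.

Fix a panel $\pi=(a,b,(c,l))$ owned by $t$, and a term $s\ne t,t'$. Row three contributes $-rq\exp\eta_s(\pi)$.

The $r$ free panels of block $(a,b)$ have $1-c$ in place of $c$. In each of them, term $t$ contributes

$$-(x/y)^{(t-s)(1-c)}\exp\beta_t(i,j)$$

at the position $(x,y)\in P_s$. By (6), this is a constant plus $(x/y)^{(s-t)(2c-1)}\exp\eta_s(\pi)$. For $s=t'$, the corresponding contribution is constant. Hence, on $\mathcal M$,

$$\psi_1=\mathrm{const}+r\sum_{\pi\text{ owned}}\ \sum_{s\ne t,t'}\kappa_{s,\pi}\exp\eta_s(\pi),\qquad\kappa_{s,\pi}=\sum_{(x,y)\in P_s}(x/y)^{(s-t)(2c-1)}-q . \tag{7}$$

The $q$ summands in $\kappa_{s,\pi}$ have product $1$, because $P_s$ is a perfect matching. None equals $1$, because $x\ne y$ and $s\ne t$. The strict arithmetic–geometric mean inequality gives $\kappa_{s,\pi}>0$.

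Now fix $s$. The values of $\eta_s$ occurring in (7) are those on both owned panels of each slice in which $s$ owns nothing. There are $r-2\geq1$ such slices for each value of $c$. In each of them, the two values sum to $(-1)^c\Delta\eta_s$. All these values together therefore sum to zero.

They also determine $\eta_s$. If they all vanish, then $\Delta\eta_s=0$. In each of the other four slices, $\eta_s$ can be nonzero on only one panel, so it vanishes there as well.

A positive combination of the exponentials of all coordinates has positive definite Hessian, and it tends to infinity on the hyperplane where the coordinates sum to zero. Thus (7) has a nondegenerate minimum $\eta^*$ on $\prod_s\mathcal Y_s$.

Only the constant in (7) depends on $R$, so $\eta^*$ does not. Choose $R$ large enough that the right sides of (6) are positive at $\eta^*$. The corresponding point of $\mathcal M$ satisfies condition 3. Lemma 11 now gives a stressed point for small $\epsilon>0$, and its terms are positive by (4). □

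## D REPRESENTING ARBITRARY TENSORS

We prove Theorem 7. Write $\Phi(\theta)$ for the tensor (1), where the factors $\theta$ may have zero entries.

### D.1 REMOVING ZEROS

It suffices to construct an analytic family of factors $\theta(Y)$, for tensors $Y$ near some $Y_0$, with the following properties.

- Each factor entry is identically zero or nowhere zero. If $X$ is positive, the nonzero entries are positive.
- The map $Y\mapsto\Phi(\theta(Y))$ sends $Y_0$ to $X$ and has invertible derivative there.

Given such a family, append zero terms to reach the required $r$. Then replace every identically zero entry by a parameter $\delta$, obtaining $\theta_\delta(Y)$. The implicit function theorem solves $\Phi(\theta_\delta(Y))=X$ for small $\delta>0$, and the derivative in $Y$ remains invertible. The resulting factors are nonzero, and positive when $X$ is positive. By the chain rule, $DF$ is surjective at their terms.

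### D.2 FOREST TERMS

Let $E$ be a forest in the bipartite graph on the first two modes. Suppose nonzero values $Y_{ijk}$ are given for $(i,j)\in E$ and all $k$. Set $B=\mathbf 1_E$. For each $k$, assign the value $1$ to one vertex of each tree, including isolated vertices, and solve $A_{ik}C_{jk}=Y_{ijk}$ outward along the edges.

The resulting term equals $Y$ above $E$ and is zero elsewhere. The entries of $A$ and $C$ are Laurent monomials in $Y$.

The edges of $K_{m,m}$ can be partitioned into $\lfloor m/2\rfloor+1$ forests. Pair consecutive cyclic diagonals to obtain $\lfloor m/2\rfloor$ Hamilton cycles, and remove from each an edge at a fixed row. The removed edges form a star. If $m$ is odd, add the unpaired diagonal to this star, which creates no cycle.

One term per forest gives $\Phi(\theta(Y))=Y$. Taking $Y_0=X$ proves part (b).

### D.3 HUB TERMS

For part (a), pad $X$ with ones so that $N=9q$, where $q$ is the original $\lceil N/9\rceil$. Restricting to the original subtensor preserves both the representation and surjectivity of its derivative.

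Number the modes by $\mu\in\mathbb Z_3$, and write an index in mode $\mu$ as

$$i_\mu=(g_\mu,a_\mu,u_\mu)\in[q]\times\mathbb Z_3\times\mathbb Z_3 .$$

Call an entry $(i_0,i_1,i_2)$ *separated* if $g_0,g_1,g_2$ are distinct.

For each pair of modes, the index pairs with equal $g$ form $q$ disjoint copies of $K_{9,9}$. By Section D.2, this graph splits into five forests. Use five forest terms to represent $Y$ where only this pair of $g$-values agrees, and $Y/3$ where all three agree. The resulting fifteen terms sum to $Y$ on nonseparated entries and to zero on separated entries.

We cover the separated entries by $3q$ terms indexed by $(g,t)\in[q]\times\mathbb Z_3$. Assign a separated entry to the unique $(g,t)$ determined by

$$\mu=a_0+a_1+a_2,\qquad g=g_\mu,\qquad t=u_\mu+a_{\mu+1}. \tag{8}$$

To define the term $(g,t)$, we give a weight to each pair of indices from different modes. An entry of the term is the product of its three weights. Call an index a *hub* if its first coordinate is $g$, and fix $\epsilon>0$.

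- A pair of hubs has weight $0$.
- A hub $i_\mu$ and a non-hub $i_{\mu+1}$ have weight $1/\epsilon$ if $a_{\mu+1}=t-u_\mu$, and weight $0$ otherwise.
- A hub $i_\mu$ and a non-hub $i_{\mu+2}$ have weight $1/\epsilon$ if $a_{\mu+2}=\mu-a_\mu-t+u_\mu$, and weight $0$ otherwise.
- Two non-hubs $i_{\mu+1},i_{\mu+2}$ are completed by exactly one hub $i_\mu$ to an entry $e$ satisfying (8). Their weight is $\epsilon^2Y_e$ if $e$ is separated, and $0$ otherwise.

At an entry whose only hub is $i_\mu$, both weights at the hub are nonzero exactly when (8) holds. The term therefore equals $Y$ on its assigned entries and vanishes on all other entries containing a hub. At an entry with no hub, it is zero or $\epsilon^6$ times a cubic monomial in $Y$.

Summing all $3q+15$ terms gives

$$\Phi(\theta(Y))=Y+\epsilon^6Q(Y),$$

where the polynomial map $Q$ does not depend on $\epsilon$. For small $\epsilon>0$, the implicit function theorem gives $Y_0$ near $X$ with $Y_0+\epsilon^6Q(Y_0)=X$ and invertible derivative. The tensor $Y_0$ is entrywise nonzero, and positive when $X$ is positive. Section D.1 completes the proof. □

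## E SPURIOUS MINIMA AND ALS

*Proof of Corollary 9.* Theorems 5 and 6 and Lemma 10(b) give a stressed $r$-term representation $z$ in each stated range. It is positive in case (a). Since $r>r^\star$, the kernel of $DF(z)$ is nonzero, so its stress $\omega$ is nonzero.

By Lemma 3, $z$ is a nondegenerate local minimum with positive loss for $X_0=F(z)-\tau\omega$. In case (a), $X_0$ is positive for small $\tau$. The implicit function theorem gives such a minimum $z_X$ for every $X$ in an open neighborhood of $X_0$. Remove the tensors with a zero entry from this neighborhood. By Theorem 7, each remaining tensor also has an exact representation in $\mathcal T^r$, positive in case (a).

It remains to prove that $z_X$ attracts ALS. By Lemma 3, $z_X$ is isolated in its own fiber. The linear map obtained by varying any one of $A,B,C$ is therefore injective at $z_X$, and hence nearby. Each block minimization thus has a unique solution. The block updates commute with the gauge, so they define continuous maps near $z_X$ in $\mathcal T^r$. Each fixes $z_X$ and strictly decreases the loss at every point that it moves.

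Choose a compact neighborhood $U$ on which these statements hold and in which $z_X$ is the only critical point and the unique minimizer. Let $V$ be a sublevel set of $\ell_X$ in $U$, at a level slightly above $\ell_X(z_X)$. By continuity, each update maps $V$ into $U$. Since it does not increase the loss, it maps $V$ into $V$.

For an initialization in $V$, the losses of successive sweeps converge. One more sweep from any limit point leaves the loss unchanged, so all three updates fix that point. It is therefore critical and equals $z_X$. Compactness of $V$ then gives convergence of the whole sequence. □
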